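# A Short Convergence Proof for ASAGA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the linear convergence theorem of Leblond, Pedregosa and Lacoste-Julien for ASAGA, the lock-free parallel form of SAGA. It rests on two observations. First, sparsity makes the objective flatter than its summands, so the Cauchy–Schwarz inequality is enough to control stale reads. Second, when the basic estimates are summed with geometric weights, they become two linear inequalities between two numbers. Under the original assumptions we obtain a larger step size, a better rate, and a leading constant that is smaller by a factor of order $n$.

## 1 Introduction

The setting of this paper is the *finite sum* problem

$$
\min_{x\in\mathbb R^d} f(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x). \tag{1}
$$

The $f_i$ are convex with $L$-Lipschitz gradients, $f$ is $\mu$-strongly convex with minimizer $x^*$, and $\kappa:=L/\mu$. SAGA (Defazio et al., 2014) solves (1) at a linear rate by keeping a table of past gradients. In ASAGA (Leblond et al., 2017), several cores run a sparse form of SAGA on shared memory without locks.

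The main theorem of Leblond et al. gives a linear rate for step sizes of order $1/(L(1+\tau\sqrt\Delta))$, where $\tau$ bounds the overlap between iterations and $\Delta\le1$ measures sparsity. Its proof estimates the interaction of every pair of overlapping updates. It then substitutes one delayed recursion into another, and tracks the coefficient of each past iterate in a Lyapunov function.

**Contributions.** We prove the theorem without these three steps. Sections 2 and 3 recall the algorithm and its model. Section 3.3 states Theorem 1, which contains the original result. Its complete proof, in Appendix A, quotes only two textbook inequalities. A few additional lines, which Theorem 1 does not need, replace $\tau\sqrt\Delta$ by $\tau\Delta$ and allow any $\tau$.

**Related Work.** The shared-memory model goes back to Niu et al. (2011), and virtual iterates to Mania et al. (2017). The simplest proof of the full ASAGA theorem that we know of is the original one; see also the journal version (Leblond et al., 2018). The proximal extension of Pedregosa et al. (2017) requires $\tau\le 1/(10\sqrt\Delta)$, and the short analysis of Zhu et al. (2026) concerns sequential SAGA. We keep and reprove two ingredients of Leblond et al. (2017): the variance identity behind our Lemma 1, which has an SVRG counterpart in Mania et al. (2017), and the overwriting argument in our Lemma 3.

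Our Lemma 2 follows the descent lemma of Stich and Karimireddy (2020), who also use weighted sums to absorb delays. Gorbunov et al. (2020) extend that approach to variance-reduced methods whose memory error obeys a one-step recursion. Feyzmahdavian and Johansson (2023) give general lemmas on delayed sequences. Stich et al. (2021) observed that a sparse stochastic gradient satisfies $\|\mathbb Eg\|^2\le\Delta\,\mathbb E\|g\|^2$. They used this to bound the noise from below, and obtained the speedup threshold $\tau=\mathcal O(1/\Delta)$ for SGD. We apply the same inequality to gradient differences, where it bounds the gradient of $f$ from above.

**Notation.** We write $[x]_v$ for coordinate $v$ of $x$, and $|x|$ for the vector of absolute values. The mean of $z_1,\dots,z_n$ is $\bar z$. We set $s_+:=\max\{s,0\}$ and $0^0:=1$.

## 2 Sparse SAGA

**Sparse SAGA Algorithm.** Let $S_i$ be the set of coordinates on which $f_i'$ is not identically zero, and let $P_i$ be the projection onto them. Let $p_v$ be the fraction of indices $i$ with $v\in S_i$. Strong convexity forces $p_v>0$. Put $D:=\operatorname{diag}(1/p_v)$ and $D_i:=P_iD$, so that $\frac1n\sum_iD_i=I$.

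The algorithm stores a point $x$ and vectors $\alpha_i$ supported on $S_i$. A step draws $i$ uniformly, subtracts from $x$ the step size $\gamma$ times

$$
g(x,\alpha,i):=f_i'(x)-\alpha_i+D_i\bar\alpha, \tag{2}
$$

and stores the gradient just computed in $\alpha_i$. The initial values $x_0$ and $\alpha_i^0$ are fixed, and we write

$$
\sigma_0:=\sum_{i=1}^n\|\alpha_i^0-f_i'(x^*)\|^2 .
$$

**Standard Inequalities.** Strong convexity gives

$$
\langle f'(x),x-x^*\rangle\ \ge\ f(x)-f(x^*)+\frac\mu2\|x-x^*\|^2. \tag{3}
$$

A convex function $\phi$ with $L$-Lipschitz gradient satisfies $\|\phi'(x)-\phi'(y)\|^2\le2L(\phi(x)-\phi(y)-\langle\phi'(y),x-y\rangle)$ (Nesterov, 2004, Theorem 2.1.5). Averaging over $\phi=f_i$ with $y=x^*$ gives

$$
\frac1n\sum_{i=1}^n\|f_i'(x)-f_i'(x^*)\|^2\ \le\ 2L\,\big(f(x)-f(x^*)\big). \tag{4}
$$

## 3 Asynchronous Parallel Sparse SAGA

We study Algorithm 1 of Leblond et al. (2017), in which every core repeats the following steps.

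> **Algorithm 1 (ASAGA).**
> 1. Read all of $x$ and $\alpha$, coordinate by coordinate and without locks, obtaining $\hat x$ and $\hat\alpha$.
> 2. Draw $i$ uniformly from $\{1,\dots,n\}$.
> 3. For each $v\in S_i$, add $-\gamma[g(\hat x,\hat\alpha,i)]_v$ to $[x]_v$ and overwrite $[\alpha_i]_v$ with $[f_i'(\hat x)]_v$.

### 3.1 Perturbed Iterate Framework

Following their "after read" convention, we number the iterations $t=0,1,\dots$ in the order in which their reads finish. Iteration $t$ reads $(\hat x_t,\hat\alpha^t)$ and draws $i_t$. The *virtual iterates* are

$$
x_{t+1}:=x_t-\gamma g_t,\qquad g_t:=g(\hat x_t,\hat\alpha^t,i_t). \tag{5}
$$

Let $\mathcal F_t$ be generated by reads $0,\dots,t$ and by $i_0,\dots,i_{t-1}$. It determines both $x_t$ and $\hat x_t$. We write $\mathbb E_t$ for expectation given $\mathcal F_t$.

### 3.2 Analysis setup

The hypotheses are those of the original analysis, with the conditioning on the past made explicit.

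**Property 1 (independence).** *The indices $i_t,i_{t+1},\dots$ are independent and uniform, and are independent of $\mathcal F_t$.*

**Property 2 (unbiasedness).** *$\mathbb E_t\,g_t=f'(\hat x_t)$.* This follows from Property 1 and $\frac1n\sum_iD_i=I$.

**Property 3 (atomicity).** *Additions to a coordinate of $x$ are atomic, so none is lost.*

**Assumption 1 (bounded overlaps).** *There is an integer $\tau\ge0$ such that, whenever $t>u+\tau$, iteration $u$ finishes writing before iteration $t$ starts reading.*

**Effect of asynchrony.** Read $t$ includes every update $u<t-\tau$ and no update $u\ge t$. It may miss any coordinates of the updates in between. Hence, coordinate by coordinate,

$$
|\hat x_t-x_t|\ \le\ \gamma\sum_{u=(t-\tau)_+}^{t-1}|g_u|. \tag{6}
$$

Each read has finitely many possible values, so all expectations below are finite.

### 3.3 Convergence and speedup results

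**Definition 1 (Sparsity).** $\Delta:=\max_vp_v\in[1/n,1]$.

**Theorem 1 (Convergence of ASAGA).** *Let $\tau\le n/10$ and $\gamma=a/L$, and suppose that*

$$
0<a\le\frac1{16(1+\tau\sqrt\Delta)}. \tag{7}
$$

*Then, with $\rho:=\min\{\frac1{3n},\frac a{2\kappa}\}$,*

$$
\sum_{t\ge0}(1-\rho)^{-t}\big(\mathbb Ef(\hat x_t)-f(x^*)\big)\ \le\ C:=\frac4\gamma\|x_0-x^*\|^2+\frac{\sigma_0}L. \tag{8}
$$

*In particular, $\mathbb Ef(\hat x_t)-f(x^*)\le(1-\rho)^t\,C$ for every $t$.*

Theorem 2 of Leblond et al. (2017) assumes $\tau<n/10$ and

$$
a\le\frac1{32(1+\tau\sqrt\Delta)\,\xi},\qquad \xi=\sqrt{1+\tfrac1{8\kappa}\min\{\Delta^{-1/2},\tau\}}\ \ge1 .
$$

It bounds the same suboptimality, with rate factor $\frac15\min\{\frac1n,\frac a\kappa\}$ and constant $\tilde C_0=\frac{21n}\gamma\big(\|x_0-x^*\|^2+\frac\gamma{2L}\sigma_0\big)$. Their step sizes satisfy (7), their rate factor is below $\rho$, and $C\le\tilde C_0/(5n)$. Theorem 1 therefore implies their theorem in full.

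**Proposition 2 (Larger steps and arbitrary overlap).** *For any $\tau$, put $N:=\max\{n,10\tau\}$. Then (8) holds for $\gamma=a/L$ with*

$$
0<a\le\frac nN\cdot\frac1{16(1+\tau\Delta)},\qquad\rho:=\min\Big\{\frac1{3N},\frac a{2\kappa}\Big\}.
$$

**Corollary 3 (Speedup).** *If $\tau=\mathcal O(n)$ and $\tau\Delta=\mathcal O(\max\{1,n/\kappa\})$, the largest step in Proposition 2 attains the sequential rate factor $\Omega(\min\{1/n,1/\kappa\})$. If moreover $\tau\Delta=\mathcal O(1)$, this step is $\Theta(1/L)$, whatever the value of $\kappa$.*

**Comparison to related work.**

- The original proof applies sparsity to each pair of overlapping updates (its Appendix C.4). Our proof of Theorem 1 never compares two updates. It uses $\Delta$ only through the deterministic bounds (10) below, which come from a term that the original variance computation discards.
- The master inequality, the Lyapunov function, the two five-part coefficient computations, the quadratic condition on $\gamma$ and the final unrolling (its Appendices C.6–C.9) are replaced by the single summation in our Appendix A.4.
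- The factor $\xi$ disappears. So does the separate case $\kappa<1/\sqrt\Delta$ of the original speedup proof, which by (10) never occurs.
- The original speedup condition has $\tau\sqrt\Delta$ where Corollary 3 has $\tau\Delta$. For large $\tau$, the original step size loses a factor exponential in $\tau/n$, whereas Proposition 2 loses a linear factor.

### 3.4 Proof outline

We follow three sequences:

$$
r_t:=\mathbb E\|x_t-x^*\|^2,\qquad e_t:=\mathbb Ef(\hat x_t)-f(x^*),\qquad b_t:=\mathbb E\|g_t\|^2 .
$$

- Lemma 1 shows that $f'$ obeys the gradient bound of a $\Delta L$-smooth function.
- Lemma 2 is the usual descent inequality for $r_t$. By Lemma 1, the read error enters it with weight $\Delta L$ instead of $L$.
- Lemma 3 bounds $b_t$ by present and past values of $e$.
- For the geometrically weighted sums $\mathcal E$ of $e_t$ and $\mathcal B$ of $b_t$, Lemmas 2 and 3 give $\mathcal E\le r_0/\gamma+\mathcal B/(16L)$ and $\mathcal B\le12L\mathcal E+4\sigma_0$. Eliminating $\mathcal B$ gives (8).

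## 4 Conclusions and future work

The ASAGA theorem follows from a sparsity inequality, a descent inequality and a bound on how long a stored gradient survives. Summing these estimates before combining them removes the bookkeeping for individual delays. Like the original theorem, our results concern the algorithm that reads before it samples and recomputes $\bar\alpha$. They do not cover the practical variant that samples first and keeps $\bar\alpha$ in shared memory, whose updates may be biased. A comparably short analysis of that variant would be of interest.

---

## A Proof of Theorem 1

### A.1 Sparsity

**Lemma 1 (Sparse averaging).** *If each $z_i$ is supported on $S_i$, then*

$$
\frac1n\sum_i\|z_i-D_i\bar z\|^2+\frac1\Delta\|\bar z\|^2\ \le\ \frac1n\sum_i\|z_i\|^2. \tag{9}
$$

*Consequently,*

$$
\|f'(x)\|^2\le2\Delta L\,\big(f(x)-f(x^*)\big)\ \text{ for all }x,\qquad\text{and}\qquad\mu\le\Delta L. \tag{10}
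$$

*Proof.* Since $P_iz_i=z_i$ and $\frac1n\sum_iP_i=D^{-1}$, both $\frac1n\sum_i\langle z_i,D_i\bar z\rangle$ and $\frac1n\sum_i\|D_i\bar z\|^2$ equal $\langle\bar z,D\bar z\rangle$. The first term of (9) is therefore $\frac1n\sum_i\|z_i\|^2-\langle\bar z,D\bar z\rangle$, and $D\succeq I/\Delta$ gives (9).

For $z_i=f_i'(x)-f_i'(x^*)$ we have $\bar z=f'(x)$, so (9) and (4) give the first part of (10). By (3) and Young's inequality, $2\mu(f(x)-f(x^*))\le\|f'(x)\|^2$. Comparing the two bounds at any $x\ne x^*$ gives $\mu\le\Delta L$. ∎

### A.2 Descent inequality

**Lemma 2 (One step).** *For $\gamma=a/L$ and all $t\ge0$,*

$$
r_{t+1}\le\Big(1-\frac a{2\kappa}\Big)r_t-\gamma e_t+\gamma^2b_t+3a\Delta\,\mathbb E\|\hat x_t-x_t\|^2. \tag{11}
$$

*Proof.* By (5) and Property 2,

$$
r_{t+1}=r_t+\gamma^2b_t-2\gamma\,\mathbb E\langle f'(\hat x_t),\hat x_t-x^*\rangle+2\gamma\,\mathbb E\langle f'(\hat x_t),\hat x_t-x_t\rangle .
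$$

For the first inner product, use (3) and $\|\hat x_t-x^*\|^2\ge\frac12\|x_t-x^*\|^2-\|\hat x_t-x_t\|^2$. For the second, use Young's inequality and (10). This gives

$$
\begin{aligned}
2\,\mathbb E\langle f'(\hat x_t),\hat x_t-x^*\rangle&\ge2e_t+\tfrac\mu2r_t-\mu\,\mathbb E\|\hat x_t-x_t\|^2,\\
2\,\mathbb E\langle f'(\hat x_t),\hat x_t-x_t\rangle&\le e_t+2\Delta L\,\mathbb E\|\hat x_t-x_t\|^2 .
\end{aligned}
$$

Substitute these bounds, and use $\mu\le\Delta L$ and $\gamma\mu=a/\kappa$. ∎

### A.3 Size of the updates

**Lemma 3 (Second moment).** *Let $\tau\le n/10$ and $q:=1-1/n$. For all $t\ge0$,*

$$
b_t\le4Le_t+\frac5{2n}\Big(q^t\sigma_0+2L\sum_{u=0}^{t-1}q^{t-1-u}e_u\Big). \tag{12}
$$

*Proof.* Put $\delta_i^t:=f_i'(\hat x_t)-f_i'(x^*)$ and $\beta_i^t:=\hat\alpha_i^t-f_i'(x^*)$. Since $f'(x^*)=0$, we have $g_t=\delta_{i_t}^t-(\beta_{i_t}^t-D_{i_t}\bar\beta^t)$. By Property 1, (4) and (9),

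$$
b_t\le4Le_t+\frac2n\sum_i\mathbb E\|\beta_i^t\|^2. \tag{13}
$$

Fix $i$ and $t$, and regard the initialization as a write by iteration $-1$. For $-1\le u<t$, let $I_u$ be the indicator that $i_s\ne i$ for all $s$ with $u+\tau<s<t-\tau$.

If $I_u=0$, then by Assumption 1 some iteration overwrites all of $\alpha_i$ after iteration $u$ ends and before iteration $t$ begins. Hence every coordinate of $\hat\alpha_i^t$ in $S_i$ was written by some $u<t$ with $I_u=1$, and so

$$
\|\beta_i^t\|^2\le I_{-1}\|\alpha_i^0-f_i'(x^*)\|^2+\sum_{u=0}^{t-1}I_u\cdot\mathbf 1\{i_u=i\}\cdot\|\delta_i^u\|^2 .
$$

The three factors of each summand are independent by Property 1. Moreover $q^{2\tau}\ge1-2\tau/n\ge4/5$, so

$$
\mathbb EI_u=(1-1/n)^{(t-1-u-2\tau)_+}\le\tfrac54\,q^{t-1-u}. \tag{14}
$$

Taking expectations, summing over $i$ and using (4), we obtain

$$
\sum_i\mathbb E\|\beta_i^t\|^2\le\frac54\Big(q^t\sigma_0+2L\sum_{u=0}^{t-1}q^{t-1-u}e_u\Big).
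$$

Inserting this in (13) proves (12). ∎

### A.4 Summation

Fix $T\ge0$ and put

$$
w:=\frac1{1-\rho},\qquad\mathcal E:=\sum_{t=0}^Tw^te_t,\qquad\mathcal B:=\sum_{t=0}^Tw^tb_t .
$$

Delaying a nonnegative sequence by $k$ steps multiplies such a sum by at most $w^k$. From $\rho\le1/(3n)$ and $\tau\le n/10$ we get

$$
w^\tau\le\frac1{1-\rho\tau}\le\frac43,\qquad\sum_{k\ge0}q^kw^{k+1}=\frac1{1-q-\rho}\le\frac{3n}2. \tag{15}
$$

**Summing Lemma 2.** By (6) and Cauchy–Schwarz,

$$
\mathbb E\|\hat x_t-x_t\|^2\le\gamma^2\tau\sum_{u=(t-\tau)_+}^{t-1}b_u. \tag{16}
$$

The weighted sum of these read errors is thus at most $\gamma^2\tau^2w^\tau\mathcal B\le\frac43\gamma^2\tau^2\mathcal B$. Now multiply (11) by $w^t/\gamma$ and sum over $t\le T$. Since $1-a/(2\kappa)\le1/w$, the terms in $r_t$ telescope, leaving

$$
\mathcal E\ \le\ \frac{r_0}\gamma+\frac{a+4a^2\Delta\tau^2}L\,\mathcal B\ \le\ \frac{r_0}\gamma+\frac{\mathcal B}{16L}. \tag{17}
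$$

The last step holds because (7) gives $4a\tau\sqrt\Delta\le1$, and hence $a+4a^2\Delta\tau^2\le a(1+\tau\sqrt\Delta)\le1/16$.

**Summing Lemma 3.** Multiply (12) by $w^t$, sum over $t\le T$ and use (15):

$$
\mathcal B\ \le\ 4L\mathcal E+\frac5{2n}\cdot\frac{3n}2\,(\sigma_0+2L\mathcal E)\ \le\ 12L\mathcal E+4\sigma_0. \tag{18}
$$

Together, (17) and (18) give $\mathcal E\le r_0/\gamma+\frac34\mathcal E+\sigma_0/(4L)$. As $\mathcal E$ is finite, $\mathcal E\le4r_0/\gamma+\sigma_0/L=C$. Letting $T\to\infty$ proves Theorem 1. ∎

## B Proof of Proposition 2 and Corollary 3

**A sharper read error.** We use the splitting into mean and noise of Stich and Karimireddy (2020). We apply it to $|g_u|$, so that it does not matter which coordinates a read misses.

Let $m_u:=\mathbb E_u|g_u|$. Inequality (9) with $z_i=|g(\hat x_u,\hat\alpha^u,i)|$ gives $\mathbb E\|m_u\|^2\le\Delta b_u$. The vectors $|g_u|-m_u$ are martingale differences, hence orthogonal in $L^2$, and their second moments are at most $b_u$. With all sums over $(t-\tau)_+\le u<t$, (6) yields

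$$
\mathbb E\|\hat x_t-x_t\|^2\le2\gamma^2\,\mathbb E\Big\|\sum_u(|g_u|-m_u)\Big\|^2+2\gamma^2\,\mathbb E\Big\|\sum_um_u\Big\|^2\le2\gamma^2(1+\tau\Delta)\sum_ub_u. \tag{19}
$$

**Arbitrary overlap.** Redefine $q:=1-1/N$. Then $q\ge1-1/n$ and $q^{2\tau}\ge4/5$, so (14) and (12) remain valid. With $\rho$ as in Proposition 2, (15) holds with $3N/2$ in place of $3n/2$. Thus (18) becomes

$$
\mathcal B\le\frac Nn\,(12L\mathcal E+4\sigma_0).
$$

Using (19) in place of (16) changes the coefficient $a+4a^2\Delta\tau^2$ in (17) to

$$
a+8a^2\tau\Delta(1+\tau\Delta)\le a(1+\tau\Delta)\le\frac n{16N},
$$

where we used $8a(1+\tau\Delta)\le1$. The factors $N/n$ and $n/N$ cancel, and $\mathcal E\le C$ follows as before. ∎

**Speedup.** If $\tau=\mathcal O(n)$, then $N=\Theta(n)$ and the largest admissible $a$ is $\Theta(1/(1+\tau\Delta))$. Hence $1/\rho=\mathcal O(n+\kappa+\kappa\tau\Delta)$, which is $\mathcal O(\max\{n,\kappa\})$ under the hypothesis of Corollary 3. If $\tau\Delta=\mathcal O(1)$, then $a=\Theta(1)$. ∎
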